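# Exceptional Families and Complementarity Problems: A Proof by Normalizing the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac, Bulavski and Kalashnikov proved that for a continuous mapping on the nonnegative orthant, either the complementarity problem is solvable or there is an exceptional family of elements. We prove this, in its stronger regular form, by applying Brouwer's theorem once to the normalized componentwise minimum. The proof takes a few lines and needs no degree, homotopy or Lagrange multiplier rule. Normalizing a residual also gives their other alternative theorems. These concern implicit and order complementarity problems on $\mathbf R^n$ in which one mapping has a single zero and is locally invertible there, closed convex cones in $\mathbf R^n$, and, by Schauder's theorem, cones with compact base in a Hilbert space.

**Key words:** Exceptional family of elements, complementarity problems, Brouwer's theorem

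## 1. Introduction

Complementarity problems express equilibrium conditions in optimization, economics and mechanics. They are posed on cones, so an existence theorem must control what happens at infinity. Exceptional families do this by describing how solvability can fail.

The main theorem of Isac, Bulavski and Kalashnikov [8] says that for a continuous $f:\mathbf R^n_+\to\mathbf R^n$ the complementarity problem has a solution or $f$ has an exceptional family of elements. Regular families had been introduced by Smith [11] under the name of exceptional sequences. We know three ways of proving the theorem.

1. *By degree* [8]. The problem is rewritten as an equation and joined to the identity by a homotopy. One distinguishes whether the homotopy vanishes on a sphere, and an estimate keeps the resulting points from remaining bounded.
2. *By a variational inequality* [8, remark after Theorem 6]. The Hartman–Stampacchia theorem is applied on a truncated orthant. Interior and boundary solutions are treated separately, the latter by the Karush–Kuhn–Tucker conditions. See [6, Section 8.6] for a recent related discussion.
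3. *By the Leray–Schauder alternative* [7, 9]. The problem is rewritten as a fixed point problem for $x\mapsto P_K(x-f(x))$, where $P_K$ is the projection onto the cone. The alternative, itself obtained from a fixed point theorem by a retraction and a distinction of cases, gives $x=\lambda P_K(x-f(x))$. The characterization of $P_K$ then yields the family.

The third proof is the closest to ours. The last two both solve a truncated problem and then ask whether the truncation was active, and this step can be dropped. If there is no solution, the residual $\min(x,f(x))$ never vanishes, so we can divide it by its norm. A fixed point of the resulting mapping, suitably scaled, lies on the prescribed sphere by construction. The fixed point equation, read coordinate by coordinate, gives exactly the conditions defining an exceptional point. No intermediate existence theorem is needed.

The same idea covers Theorems 7–11 of [8], for which the authors note that their variational argument is not available. For other treatments of implicit problems, see [2, 12].

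The ingredients are classical. The minimum is the usual natural residual, often studied by degree theory [4, 5]. Normalizing a nonvanishing mapping before applying a fixed point theorem is the device behind the invariant direction theorem of Birkhoff and Kellogg [1] and the standard lemma on zeros of vector fields [3, Section 9.1]. Our contribution is the choice of the mappings to be normalized, and the resulting short proofs, which we have not seen elsewhere.

## 2. Preliminaries

Let $H$ be a real Hilbert space, for instance $\mathbf R^n$. We write $B_r=\{x:\|x\|\le r\}$ and $S_r=\{x:\|x\|=r\}$. In $\mathbf R^n$, inequalities and the minimum $x\wedge y$ are taken coordinatewise, and $x^+$ has coordinates $\max(x_i,0)$. The dual of a closed convex cone $K\subset H$ is
$$K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}.$$

We consider the explicit, implicit and generalized order complementarity problems:

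- $ECP(f,K)$: find $x\in K$ with $f(x)\in K^*$ and $\langle x,f(x)\rangle=0$.
- $ICP(f,g)$: find $x\in\mathbf R^n$ with $f(x)\ge0$, $g(x)\ge0$ and $\langle f(x),g(x)\rangle=0$. Equivalently, $f(x)\wedge g(x)=0$.
- $GOCP(f_1,\dots,f_k)$: find $x\in\mathbf R^n$ with $f_1(x)\wedge\dots\wedge f_k(x)=0$.

In the last two problems the unknown ranges over $\mathbf R^n$, as it does in the proofs of [8]. Remark 3 explains why this reading is necessary.

We use one existence theorem. Its infinite dimensional case is needed only when $H$ is infinite dimensional.

**THEOREM 1** (Brouwer, Schauder; see [3, Sections 8.1 and 9.2]). *A continuous mapping of a nonempty compact convex subset of $\mathbf R^n$ (Brouwer), or of a Banach space (Schauder), into itself has a fixed point.*

For general cones only, we also use the elementary properties of the nearest point projection [10]. The mapping $P_K$ is continuous, and $p=P_K(z)$ if and only if
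$$p\in K,\qquad p-z\in K^*,\qquad \langle p,p-z\rangle=0. \tag{1}$$

## 3. Exceptional Families

The following definitions are from [8].

**DEFINITION 1.** Let $f:\mathbf R^n_+\to\mathbf R^n$. A family $\{x^r\}_{r>0}\subset\mathbf R^n_+$ is *exceptional* for $f$ if $\|x^r\|\to\infty$ as $r\to\infty$ and each $x=x^r$ satisfies, for some $\mu=\mu_r>0$,
$$f_i(x)=-\mu x_i\ \text{ if }x_i>0,\qquad f_i(x)\ge0\ \text{ if }x_i=0. \tag{2}$$
It is *regular* if $\|x^r\|=r$ for all $r$.

**DEFINITION 2.** Let $f,g:\mathbf R^n\to\mathbf R^n$. A family $\{x^r\}_{r>0}\subset\mathbf R^n$ is *exceptional for the couple* $(f,g)$ if $\|x^r\|\to\infty$ and each $x=x^r$ satisfies, for some $\mu=\mu_r>0$,
$$g(x)\ge0,\qquad f_i(x)=-\mu g_i(x)\ \text{ if }g_i(x)>0,\qquad f_i(x)\ge0\ \text{ if }g_i(x)=0. \tag{3}$$

**DEFINITION 3.** Let $K\subset H$ be a closed convex cone and $f:K\to H$. For $z^r\in H$ put $x^r=P_K(z^r)$ and $w^r=x^r-z^r$. The family $\{z^r\}_{r>0}$ is *exceptional for $f$ with respect to $K$* if $\|x^r\|\to\infty$ and, for each $r$, there is $\mu_r>0$ with
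$$f(x^r)=w^r+\mu_r(w^r-x^r). \tag{4}$$
It is *regular* if $\|x^r\|=r$ for all $r$.

## 4. Applications to Complementarity Problems

We begin with the main theorem, which is Theorems 5 and 6 of [8].

**THEOREM 2.** *If $f:\mathbf R^n_+\to\mathbf R^n$ is continuous, then $ECP(f,\mathbf R^n_+)$ has a solution or $f$ has a regular exceptional family of elements.*

*Proof.* Suppose there is no solution, and put $m(x)=x\wedge f(x^+)$ for $x\in\mathbf R^n$. A zero of $m$ would be nonnegative and hence a solution, so $m$ never vanishes. For each $r>0$, Brouwer's theorem gives a fixed point $x$ of
$$B_r\to B_r,\qquad x\longmapsto -\,r\,\frac{m(x)}{\|m(x)\|}.$$
Then $\|x\|=r$ and, with $\mu=\|m(x)\|/r>0$,
$$\min\bigl(x_i,f_i(x^+)\bigr)=-\mu x_i\qquad(i=1,\dots,n).$$
In particular $-\mu x_i\le x_i$, so $x\ge0$ and $x^+=x$. If $x_i>0$, the minimum is negative, so $f_i(x)=-\mu x_i$. If $x_i=0$, the minimum is zero, so $f_i(x)\ge0$. This is (2). ∎

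**REMARK 1.** Brouwer's theorem underlies all three earlier proofs, and no weaker principle can replace it. Indeed, let $\varphi$ be a continuous self-mapping of $[0,1]^n$, let $e=(1,\dots,1)$, and put $f(x)=x-\varphi(x\wedge e)$. Condition (2) forces $x\le e$, so $f$ has no exceptional family. Theorem 2 therefore gives a solution $x$. Since $\varphi\ge0$, this solution satisfies $x=\varphi(x\wedge e)$, so it is a fixed point of $\varphi$.

For the implicit problem, $g(x)$ takes the place of $x$.

**THEOREM 3.** *Let $f,g:\mathbf R^n\to\mathbf R^n$ be continuous. Assume that*

(a) *$g$ has exactly one zero $b$;*

(b) *for some $\varepsilon>0$ there is a continuous $h:S_\varepsilon\to\mathbf R^n$ with $g(h(y))=y$ for all $y\in S_\varepsilon$.*

*Then $ICP(f,g)$ has a solution or the couple $(f,g)$ has an exceptional family with $\|x^r-b\|=r$ for all $r>0$.*

Assumption (b) holds when $g$ maps a neighborhood of $b$ homeomorphically onto a neighborhood of $0$. Thus Theorem 3 contains Theorem 7 of [8].

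*Proof.* After a translation, $b=0$. Suppose there is no solution, so that $m=f\wedge g$ never vanishes. Fix $r>0$. It suffices to find $x\in S_r$ and $\mu>0$ with
$$m(x)=-\mu g(x). \tag{5}$$
Indeed, (5) gives $-\mu g_i(x)\le g_i(x)$, hence $g(x)\ge0$. The minimum $m_i(x)$ is then negative when $g_i(x)>0$ and zero when $g_i(x)=0$, which gives (3).

Assume that there are no such $x$ and $\mu$. Since neither $m$ nor $g$ vanishes on $S_r$, the segment from $m(x)$ to $g(x)$ avoids $0$ for every $x\in S_r$. For $y\in S_\varepsilon$ we have $h(y)\ne0$, because $g(h(y))=y\neq0$. Put $v=v(y)=r\,h(y)/\|h(y)\|$ and
$$
\Phi(y,t)=\begin{cases}
m(tv), & 0\le t\le1,\\
(2-t)\,m(v)+(t-1)\,g(v), & 1\le t\le2,\\
g\bigl((3-t)\,v+(t-2)\,h(y)\bigr), & 2\le t\le3.
\end{cases}
$$
This mapping is continuous and has no zero. For the first two lines this was noted above. In the third, the argument of $g$ is a positive multiple of $h(y)$, so (a) applies.

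Moreover, $\Phi(y,0)=m(0)$ is independent of $y$, and $\Phi(y,3)=y$. Hence
$$u(sy)=\Phi(y,3s)\qquad(y\in S_\varepsilon,\ 0\le s\le1)$$
defines a mapping $u$ on $B_\varepsilon$ that has no zero and is the identity on $S_\varepsilon$. It is continuous, also at $0$, because $\Phi$ is uniformly continuous. By Brouwer's theorem, $-\varepsilon u/\|u\|$ has a fixed point. This point lies on $S_\varepsilon$, where the mapping is $y\mapsto-y$, a contradiction. ∎

For a general cone we choose a residual whose normalization takes its values in the cone. This is what allows the proof to work in infinite dimensions.

**THEOREM 4.** *Let $K\subset H$ be a closed convex cone such that $K\cap B_r$ is compact for every $r>0$, and let $f:K\to H$ be continuous. Then $ECP(f,K)$ has a solution or $f$ has a regular exceptional family with respect to $K$.*

*Proof.* For $x\in K$ put
$$p(x)=P_K(-f(x)),\qquad q(x)=f(x)+p(x),\qquad \theta(x)=\|p(x)\|+\langle x,q(x)\rangle.$$
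By (1), $q(x)\in K^*$ and $\langle p(x),q(x)\rangle=0$. Both terms of $\theta(x)$ are therefore nonnegative, and if both vanish then $x$ is a solution.

Suppose there is no solution. Then $\theta>0$, and for each $r>0$
$$x\longmapsto r\,\frac{p(x)}{\theta(x)}$$
maps $K\cap B_r$ continuously into itself. Let $x$ be a fixed point, given by Theorem 1. Then $p(x)=\mu x$ with $\mu=\theta(x)/r>0$, so $\langle x,q(x)\rangle=0$. Consequently $\theta(x)=\|p(x)\|$ and $\|x\|=r$.

To match Definition 3, put $w=q(x)/(1+\mu)$ and $z^r=x-w$. Since $w\in K^*$ and $\langle x,w\rangle=0$, (1) gives $P_K(z^r)=x$. Finally,
$$f(x)=q(x)-\mu x=w+\mu(w-x),$$
which is (4). ∎

The remaining alternative theorems of [8] follow.

**COROLLARY 1** ([8, Theorems 8 and 9]). *Let $K\subset\mathbf R^n$ be a closed convex cone and let $f:K\to\mathbf R^n$ be continuous. Then $ECP(f,K)$ has a solution or $f$ has a regular exceptional family with respect to $K$.*

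*Proof.* Each $K\cap B_r$ is compact, so Theorem 4 applies. ∎

**COROLLARY 2** ([8, Theorem 10]). *Let $f_1,\dots,f_k:\mathbf R^n\to\mathbf R^n$ be continuous, with $k\ge2$, and let $g=f_1$ satisfy (a) and (b). Then $GOCP(f_1,\dots,f_k)$ has a solution or the couple $(f_2\wedge\dots\wedge f_k,\ f_1)$ has an exceptional family.*

*Proof.* Apply Theorem 3 to this couple. ∎

**COROLLARY 3** ([8, Theorem 11]). *Let $K\subset H$ be a closed convex cone with a compact base, and let $f:K\to H$ be continuous. Then $ECP(f,K)$ has a solution or $f$ has a regular exceptional family with respect to $K$.*

*Proof.* Let $A$ be the base. It is compact, $0\notin A$, and $K=\{ta:t\ge0,\ a\in A\}$. Put $d=\min_{a\in A}\|a\|>0$. Then $K\cap B_r$ is a closed subset of the compact set $\{ta:0\le t\le r/d,\ a\in A\}$, so Theorem 4 applies. ∎

**REMARK 2.** Corollary 1 does not need the cone to be pointed. Corollary 3 does not need the complete continuity of $f$ assumed in [8], and it gives a regular family.

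**REMARK 3.** The notation of [8, Section 2] could be read as also requiring $x\ge0$ in the implicit and order problems. With that requirement, Theorems 7 and 10 of [8] would be false. Take $n=1$ and $f(x)=g(x)=x+1$. The only solution is $x=-1$. This is also the only point satisfying (3), so there is no exceptional family.

## Conclusions

When a complementarity problem has no solution, its residual can be normalized. For the explicit problem on the orthant, a fixed point of the normalized residual is already an exceptional point of the prescribed norm. A second choice of residual treats cones with compact bounded sections, and one explicit deformation treats the implicit and order problems under assumptions (a) and (b). None of the alternative theorems of [8] requires the topological degree.

## References

1. Birkhoff G.D. and Kellogg O.D.: Invariant points in function space, *Trans. Amer. Math. Soc.* **23** (1922), 96–115.
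2. Carbone A. and Zabreiko P.P.: Explicit and implicit complementarity problems in a Hilbert space, *Z. Anal. Anwendungen* **22** (2003), 33–42.
3. Evans L.C.: *Partial Differential Equations*, 2nd ed., American Mathematical Society (2010).
4. Facchinei F. and Pang J.S.: *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).
5. Gowda M.S.: Applications of degree theory to linear complementarity problems, *Math. Oper. Res.* **18** (1993), 868–879.
6. Nguyen Nhat Huy and Doan Quang Tien: Degree theory and its applications: zeros of continuous maps under a boundary sign condition, arXiv:2612.41146 (2026).
7. Isac G.: Leray–Schauder type alternatives and the solvability of complementarity problems, *Topol. Methods Nonlinear Anal.* **18** (2001), 191–204.
8. Isac G., Bulavski V. and Kalashnikov V.: Exceptional families, topological degree and complementarity problems, *J. Global Optim.* **10** (1997), 207–225.
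9. Isac G. and Kalashnikov V.V.: Exceptional family of elements, Leray–Schauder alternative, pseudomonotone operators and complementarity, *J. Optim. Theory Appl.* **109** (2001), 69–83.
10. Moreau J.J.: Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris* **255** (1962), 238–240.
11. Smith T.E.: A solution condition for complementarity problems: with an application to spatial price equilibrium, *Appl. Math. Comput.* **15** (1984), 61–69.
12. Zhao Y.B. and Sun D.: Alternative theorems for nonlinear projection equations and applications to generalized complementarity problems, *Nonlinear Anal.* **46** (2001), 853–868.
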